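\documentclass{article}
\usepackage{geometry}
\newgeometry{textwidth=14cm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Aircraft Landing Problem:\\The Guaranteed Value of an Additional Runway}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask what fraction of the optimal earliness and tardiness penalty of the static aircraft landing problem (ALP) is certain to disappear when $k$ independent runways are added to $R$ existing ones. We determine this fraction up to absolute constant factors. Let $\rho$ bound the ratio of any two separation times. The fraction is $\Theta(\min\{1,k/(R\Lambda)\})$, where $\Lambda=\rho$ for arbitrary penalty rates and $\Lambda=\log 2\rho$ for equal rates. If separations depend only on the leading aircraft, as in classical parallel machine scheduling, the two values become $\log 2\rho$ and $\sqrt{\log 2\rho}$. We also determine $\Lambda$ for every intermediate spread of the rates, and show that $\Lambda=K$ for $K$ wake classes with arbitrary rates. In particular, a second machine always removes a fraction $\Omega(1/\sqrt{\log N})$ of the optimal total waiting time of $N$ non-preemptive jobs with release dates, and this order cannot be improved. The guarantees are attained by an $O(N^2)$ algorithm which starts from any feasible schedule and moves no aircraft further from its target.
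\end{abstract}

\section{Introduction}
An arriving aircraft has a preferred landing time and a window in which it must land. It cannot always land when it prefers, because it has to keep clear of the wake of the aircraft ahead of it on the same runway. The aircraft landing problem asks for runways and landing times that minimize the weighted sum of the resulting deviations. This penalty is caused entirely by the competition for runways, and it vanishes when there are enough of them.

Awasthi, Kramer and L\"assig~\cite{akl} motivate their algorithm by the expense of building runways, and then solve each benchmark instance for several numbers of runways. Their tables are meant to compare algorithms, but they also show a regularity from one row to the next. In all eight instances with known optima, the second runway removes at least $74$ percent of the penalty. It is natural to ask how much of this is a law. Does a second runway always halve the optimal penalty? Does it at least remove a fixed fraction? If not, which features of the traffic determine its value?

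This work answers these questions for independent runways, the setting of~\cite{akl}. No fixed fraction is guaranteed, even when all penalty rates are equal and only consecutive separations matter. There is a guarantee in terms of the spread of the separation times and the spread of the penalty rates, and we find its exact order for all values of these spreads and all numbers of runways (Theorems~\ref{guarantee} and~\ref{tight}). The least expected case is that of equal rates and separations determined by the leading aircraft, where the loss is the square root of a logarithm. The matching instances place punctual aircraft on a Cantor-like set and delayed aircraft in its gaps.

We first give an algorithm that selects aircraft for a new runway. We then prove its guarantee, and show that even complete rescheduling cannot beat this guarantee by more than a constant factor in the worst case.

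\section{Related Work}
In $2000$, Beasley \emph{et al.}~\cite{beasley} published the formulation of the static ALP for one and several runways that we use. In $2006$, Pinol and Beasley~\cite{pinol} reported heuristic results for up to five runways. In $2013$, Awasthi \emph{et al.}~\cite{akl} studied the timing of a given sequence when only consecutive separations matter, and combined it with a runway allocation rule. In $2018$, Faye~\cite{faye} gave a quadratic algorithm for timing a fixed sequence, and in $2026$ Lin and Yang~\cite{lin} studied delay minimization on one and two runways. These works optimize for a given number of runways. We know of no worst-case comparison between the optima for different numbers.

Such comparisons exist in neighbouring models. In $1964$, Eastman \emph{et al.}~\cite{eei} related the optimal weighted completion time on several machines to that on one machine. In $1980$, Weber~\cite{weber} proved that the mean waiting time in a $G/GI/m$ queue is convex in the number of servers. The question closest to ours was studied in $2013$ by Rustogi and Strusevich~\cite{rs}, who bounded the impact of extra machines on the makespan and the total flow time. In~\cite{eei,rs} all jobs are available at once, and in~\cite{weber} the order of service is not optimized. Our worst cases depend on both distinct target times and resequencing.

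Several of our tools come from elsewhere. Giving separate machines to logarithmically many size classes is standard in resource augmentation; see Phillips \emph{et al.}~\cite{pstw}. There the extra machines serve to match the original optimum, whereas we need to go below it. Chen \emph{et al.}~\cite{cms} showed that shrinking all laxities by a constant factor costs only a constant factor in machines when preemption is allowed. Our instances show that without preemption even the total delay cannot be reduced in this way. Blocking long jobs by streams of short ones is an idea of Kellerer \emph{et al.}~\cite{ktw}, and lower bounds by pricing machine time go back to Fisher~\cite{fisher}. The covering step in Lemma~\ref{pack} is the usual proof of the weak Hardy--Littlewood inequality on the line.

\section{Problem Formulation}
We use the model of~\cite{akl,beasley}. All logarithms are to base $2$.

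\medskip\noindent
Let,\\
$N$ = the number of aircraft,\\
$E_i\le T_i\le L_i$ = the earliest, target and latest time of aircraft $i$, where $L_i=\infty$ is allowed,\\
$g_i,h_i>0$ = its penalty rates for landing early and late,\\
$S_{i,j}>0$ = the separation required if $i$ lands before $j$ on the same runway,\\
$x_i$ = the scheduled landing time of aircraft $i$,\\
$d_i=|x_i-T_i|$ = its deviation.

\medskip
A schedule is feasible if $E_i\le x_i\le L_i$ for all $i$, and $x_j-x_i\ge S_{i,j}$ for all $i\ne j$ on the same runway with $x_i\le x_j$. Different runways impose no constraints on each other. Removing aircraft from a runway therefore preserves feasibility. The optimal penalty on $R$ runways is
\begin{equation}
Z(R)=\min\sum_{i=1}^N\bigl(g_i\max\{0,T_i-x_i\}+h_i\max\{0,x_i-T_i\}\bigr).
\end{equation}

\begin{Definition}
For a family $\mathcal F$ of instances and integers $R,k\ge1$, the guaranteed saving is
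\[
V_{\mathcal F}(R,k)=\inf\Bigl(1-\frac{Z(R+k)}{Z(R)}\Bigr),
\]
where the infimum is over the instances in $\mathcal F$ with $0<Z(R)<\infty$.
\end{Definition}

\begin{Definition}\label{families}
For $1\le\rho<\infty$, $1\le\omega\le\infty$ and an integer $K\ge1$, we consider three families, each with a number $\Lambda\ge1$.
\begin{itemize}
\item The general family $\mathcal G(\rho,\omega)$ consists of the instances with $\max S_{i,j}\le\rho\min S_{i,j}$, $\max g_i\le\omega\min g_i$ and $\max h_i\le\omega\min h_i$. Here
\[\Lambda=\min\{\rho,\ \log(2\rho\omega)\}.\]
\item The leader family $\mathcal L(\rho,\omega)$ consists of the instances in $\mathcal G(\rho,\omega)$ in which $S_{i,j}=p_i$ depends only on $i$. Here
\[\Lambda=\min\{\log2\rho,\ \sqrt{\log 2\rho}+\log\omega\}.\]
\item The class family $\mathcal C(K)$ consists of the instances with at most $K$ wake classes, in which $S_{i,j}$ depends only on the classes of $i$ and $j$. The rates are arbitrary. Here $\Lambda=K$.
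\end{itemize}
\end{Definition}

In the leader family, the separations on a runway are respected exactly when the intervals $[x_i,x_i+p_i)$ are disjoint. This is non-preemptive scheduling on identical machines.

\section{The Relief Algorithm}
In this section we fix a feasible schedule and a set $A$ of late aircraft that all use the same runway. The penalty of $A$ is $W(A)=\sum_{i\in A}h_id_i$.

\begin{Definition}
A relief is a subset $B\subseteq A$ with times $y_i\in[T_i,x_i]$, $i\in B$, that are feasible on a single empty runway. Its value is $\sum_{i\in B}h_i(x_i-y_i)$.
\end{Definition}

We first construct reliefs for intervals, and afterwards reduce all three families to this case.

\begin{Definition}
A job set is a finite set $A$ of jobs with pairwise disjoint slots $[x_j,x_j+p_j)$, deviations $d_j>0$, targets $T_j=x_j-d_j$ and rates $h_j>0$. In a relief of a job set, the intervals $[y_j,y_j+p_j)$ must be disjoint. The density of job $j$ is $\theta_j=h_jd_j/p_j$. The set is regular if it has one of the following types:
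\begin{enumerate}
\item[(a)] $\max p_j\le2\min p_j$;
\item[(b)] $\max\theta_j\le2\min\theta_j$;
\item[(c)] $\min d_j\ge12\max p_j$;
\item[(d)] $d_j\le p_j$ for all $j$, and $\max h_j\le 2\min h_j$.
\end{enumerate}
\end{Definition}

For type (c) we put $P=2\max p_j$ and call the intervals $[aP,(a+1)P)$, $a\in\mathbb Z$, bins. Algorithm~\ref{relief} maintains the set $U$ of occupied times on the new runway.

\begin{algorithm}[ht]
\caption{Relief for a Regular Job Set}\label{relief}
\begin{algorithmic}[1]
\STATE Sort the jobs by non-increasing $\theta_j$ for types (a) and (c), by non-increasing $p_j$ for type (b), and by non-increasing $d_j$ for type (d)
\STATE $U\leftarrow\varnothing$
\FOR{each job $j$ in this order}
\STATE Types (a), (b): look for $y\in[T_j,T_j+d_j/2]$ with $[y,y+p_j)\cap U=\varnothing$
\STATE Type (c): look for a bin inside $[T_j,T_j+d_j/2]$ with unused length at least $p_j$, and let $y$ be its first unused point
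\STATE Type (d): take $y=T_j$ provided that $[y,y+p_j)\cap U=\varnothing$
\IF{$y$ was found}
\STATE Accept $j$; \ $y_j\leftarrow y$; \ $U\leftarrow U\cup[y,y+p_j)$
\ENDIF
\ENDFOR
\RETURN the accepted jobs and their times
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{pack}
For a regular job set $A$, Algorithm~\ref{relief} returns a relief of value at least $W(A)/50$ for types (a), (c) and (d), and at least $W(A)/100$ for type (b).
\end{lemma}

\begin{proof}
For types (a), (b) and (c) we claim that, at the moment a job $j$ is rejected, some interval $I_j$ containing its slot satisfies
\begin{equation}\label{dense}
|U\cap I_j|\ge|I_j|/12 .
\end{equation}
We omit the index $j$ while proving the claim.

\medskip\noindent\textbf{Case 1: types (a) and (b).}
All jobs accepted so far have length at least $p/2$. For each $y\in[T,T+d/2]$ one of them meets $[y,y+p)$. Hence $U$ has measure at least $p/2$ in $[y-p/2,y+3p/2)$. Put $m=\lfloor d/(4p)\rfloor+1$ and take $y=T+2pr$ for $r=0,\dots,m-1$. The resulting $m$ intervals are disjoint and lie in $I=[T-p/2,x+3p/2]$. Thus $|U\cap I|\ge mp/2$, while $|I|=d+2p\le6mp$.

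\medskip\noindent\textbf{Case 2: type (c).}
Let $m$ be the number of bins inside $[T,T+d/2]$. Since $d/2\ge3P$, we have $m\ge2$, and so $d/2\le(m+2)P\le2mP$. Each of these bins is more than half full, because $p\le P/2$. For $I=[T,x+p]$ we get $|U\cap I|\ge mP/2$ and $|I|\le5mP$.

\medskip
This proves~\eqref{dense}, which stays true as $U$ grows. Now stop the algorithm after any number $r$ of jobs. Among the intervals $I_j$ of the rejected jobs choose a minimal subfamily with the same union. No point lies in three of its members, so by~\eqref{dense} the union has measure at most $24|U|$. The slots of the rejected jobs are disjoint and lie in this union. Hence the accepted jobs have at least $1/25$ of the total length of the first $r$ jobs.

For types (a) and (c), number the jobs in the order of the algorithm and put $\theta_{|A|+1}=0$. Multiplying the last inequality by $\theta_r-\theta_{r+1}\ge0$ and summing over $r$ shows that the accepted jobs have penalty at least $W(A)/25$. For type (b), the inequality for $r=|A|$ gives penalty at least $W(A)/50$. Every accepted job has its deviation at least halved, which gives the stated values.

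\medskip\noindent\textbf{Case 3: type (d).}
Charge each rejected job $i$ to a previously accepted job $j$ such that $[T_i,T_i+p_i)$ meets $[T_j,T_j+p_j)$. Then $d_i\le d_j$. If $x_i>x_j$, we would have $T_i\ge x_j+p_j-d_j=T_j+p_j$, which is impossible. So $x_i+p_i\le x_j$, and also $T_i+p_i>T_j$. The interval $[T_i+p_i,x_i+p_i)$ therefore lies in $[T_j,x_j)$. It has length $d_i\le p_i$, so it also lies in the slot of $i$. As slots are disjoint, the deviations charged to $j$ sum to at most $d_j$.

The accepted jobs thus have at least half of the total deviation, and at least a quarter of $W(A)$. They are moved exactly to their targets.
\end{proof}

\begin{lemma}\label{split}
In each family of Definition~\ref{families}, a set $A$ of late aircraft on one runway has at most $11\Lambda$ reliefs, no two sharing an aircraft, whose values sum to at least $W(A)/200$.
\end{lemma}

\begin{proof}
Scale time and penalty so that $\min S_{i,j}=1$ and $\min h_i=1$.

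\medskip\noindent\textbf{Case 1: the class family.}
The aircraft of one class form a job set whose common length is the separation within that class. It has type (a). Apply Lemma~\ref{pack} to each of the at most $K$ classes.

\medskip\noindent\textbf{Case 2: the leader family.}
Here $A$ is itself a job set, with $1\le p_j\le\rho$. By Lemma~\ref{pack} it is enough to partition it into at most $11\Lambda$ regular sets. Grouping by $\lfloor\log p_j\rfloor$ gives at most $\log2\rho$ sets of type (a).

For finite $\omega$ there is a second partition. Put $q=\lceil\sqrt{\log2\rho}\,\rceil$.
\begin{itemize}
\item Group the jobs with $d_j\le p_j$ by $\lfloor\log h_j\rfloor$. This gives at most $1+\log\omega$ sets of type (d).
\item The jobs with $p_j<d_j<12\cdot2^qp_j$ have $1<\theta_j<12\cdot2^q\omega$. Grouping them by $\lfloor\log\theta_j\rfloor$ gives at most $q+5+\log\omega$ sets of type (b).
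\item Group the jobs with $d_j\ge12\cdot2^qp_j$ by $\lfloor(\log p_j)/q\rfloor$. Lengths within a group differ by a factor of at most $2^q$, so each group has type (c). There are at most $1+(\log\rho)/q\le1+q$ groups.
\end{itemize}
The total is at most $2q+7+2\log\omega\le11(\sqrt{\log2\rho}+\log\omega)$. We use the smaller of the two partitions.

\medskip\noindent\textbf{Case 3: the general family.}
Divide time into periods $[a\rho,(a+1)\rho)$, $a\in\mathbb Z$. At most $n=\lceil\rho\rceil$ aircraft of $A$ land in a period. Let $d^*$ be the largest deviation in the period. If $\omega$ is finite, discard the aircraft of the period with $d_i<d^*/(n\omega)$. Their total penalty is at most $d^*$, so at least half of the penalty of the period remains.

The remaining aircraft of a period with the same value $b=\lfloor\log d_i\rfloor$ form a \emph{convoy}. A period has at most $\min\{n,2+\log(n\omega)\}\le3\Lambda$ convoys, which we number arbitrarily. Represent a convoy of period $a$ by a job with slot $[a\rho,(a+2)\rho)$, deviation $2^b$, and rate equal to the sum of its members' rates. This job has at least half the penalty of the convoy.

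Jobs with the same convoy number and the same parity of $a$ have disjoint slots of equal length. We obtain at most $6\Lambda$ job sets of type (a), with total penalty at least $W(A)/4$. Lemma~\ref{pack} gives reliefs of these sets with total value at least $W(A)/200$.

When a job is advanced by $\delta\le2^b$, advance each member of its convoy by $\delta$. No member passes its target, and the time differences within the convoy are unchanged. The members land in the first half of the job's new interval, so members of different convoys in one relief are more than $\rho$ apart. We have thus obtained reliefs of $A$ with the same values.
\end{proof}

\section{Multiple Runways}
We now collect the reliefs of all existing runways and give the new runways to the best of them.

\begin{theorem}\label{guarantee}
Take an instance from a family of Definition~\ref{families} and a feasible schedule on $R$ runways with penalty $W$. For every $k\ge1$ there is a feasible schedule on $R+k$ runways with penalty at most
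\begin{equation}
\Bigl(1-\frac1{200}\min\Bigl\{1,\frac{k}{22R\Lambda}\Bigr\}\Bigr)W .
\end{equation}
Each aircraft either keeps its runway and landing time, or lands on a new runway between its target and its former landing time.
\end{theorem}

\begin{proof}
Lemma~\ref{split} also applies to the early aircraft of a runway, by reversing time. In the general and class families, reversal transposes $S$ and exchanges $g$ with $h$. In the leader family we reflect the slots, replacing $x_i$ by $-x_i-p_i$ and $T_i$ by $-T_i-p_i$.

Apply the lemma to the late aircraft and to the early aircraft of each runway. This gives at most $22R\Lambda$ reliefs, no two sharing an aircraft, of total value at least $W/200$. Move the $k$ most valuable ones, or all if there are fewer, to one new runway each. They carry at least a fraction $\min\{1,k/(22R\Lambda)\}$ of the total value. The old runways stay feasible. Each new landing time is in its window, since it lies between $T_i$ and $x_i$.
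\end{proof}

\section{Proof of Optimality}
In this section we show that the order of the guarantee is best possible, even though an optimal schedule on $R+k$ runways may rearrange all aircraft.

\begin{theorem}\label{tight}
For each family $\mathcal F$ of Definition~\ref{families} and all $R,k\ge1$,
\begin{equation}
V_{\mathcal F}(R,k)=\Theta\Bigl(\min\Bigl\{1,\frac{k}{R\Lambda}\Bigr\}\Bigr),
\end{equation}
with absolute constants. This remains true if $\mathcal F$ is restricted to the instances that satisfy the triangle inequality and have $E_i=T_i$ and $L_i=\infty$ for all $i$.
\end{theorem}

Under the triangle inequality only consecutive separations matter, so the worst cases occur within the special case of~\cite{akl}. We need two constructions. In both, $E_i=T_i$, $L_i=\infty$ and $g_i=h_i$.

\begin{lemma}\label{stair}
Let $n\ge1$ and $h_1,\dots,h_n\ge1$. Put $H_i=h_i+\dots+h_n$ and $\sigma=\sum_{i=1}^nh_i/H_i$. For every $R$ there is an instance with $R(n+1)$ aircraft in at most $n+1$ classes, with rates $1,h_1,\dots,h_n$, and with separations in $[1,n]$ satisfying the triangle inequality, such that $0<Z(R)<\infty$ and
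\[
1-\frac{Z(R+k)}{Z(R)}\le\frac{k}{R\sigma}\qquad\text{for all }k\ge1 .
\]
\end{lemma}

\begin{proof}
Take $R$ aircraft of each class $0,1,\dots,n$. If class $i$ leads class $j$, the separation is $j-i$ for $i<j$ and $n$ otherwise. The triangle inequality holds with equality for three increasing classes. In all other cases its right-hand side contains the largest separation $n$.

Put $\varepsilon=1/(4nR)$, $h_0=1$, $d_0=0$, and $d_i=\varepsilon/H_i$ for $i\ge1$. Class $i$ has rate $h_i$ and target $i-d_i$. Landing one aircraft of class $i$ at time $i$ on every runway shows that $Z(R)\le R\varepsilon\sigma\le1/4$.

Consider an optimal schedule on $R+k$ runways, $k\ge0$. Its penalty is at most $1/4$, so each aircraft of class $i$ lands in $[i-1/4,i+1/4]$. Hence the classes strictly increase along each runway. Call $i-y$ the advance of an aircraft of class $i$ landing at time $y$. It is at most $d_i$, and the separations force the advances to be non-increasing along a runway.

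The penalty equals $R\varepsilon\sigma$ minus the sum of the advances weighted by the rates. Exactly $R$ runways begin with class $0$, and they contribute at most $0$ to this sum. A runway beginning with class $i\ge1$ contributes at most $d_iH_i=\varepsilon$. Therefore $Z(R+k)\ge R\varepsilon\sigma-k\varepsilon$. For $k=0$ this gives $Z(R)=R\varepsilon\sigma$, and the lemma follows.
\end{proof}

The second construction belongs to the leader family. Its parameters are a depth $\lambda\ge1$, integers $n_1,\dots,n_\lambda\ge2$ and an integer $\gamma\ge1$ such that
\begin{equation}\label{rates}
w_\ell:=\frac{\gamma}{8\cdot3^{\ell}\,n_\ell}\le1,\qquad\ell=1,\dots,\lambda .
\end{equation}

\begin{Definition}\label{pattern}
The pattern $Q_\ell$ is a schedule on one runway whose slots tile an interval of length $D_\ell$.

The pattern $Q_0$ consists of $D_0=2\gamma\max_\ell n_\ell$ consecutive unit aircraft. Each has length $1$ and rate $1$, and lands at its target.

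For $\ell\ge1$ write $n=n_\ell$ and $D=D_{\ell-1}$. The pattern $Q_\ell$ is the concatenation
\[
C_1,\ G_1,\ C_2,\ G_2,\ \dots,\ G_{n-1},\ C_n .
\]
Each $C_i$ is a translated copy of $Q_{\ell-1}$, including its targets. The gap $G_i$ is the slot of one new aircraft, said to be of level $\ell$. Its target is the left end of $C_1$, its rate is $w_\ell$, and its length is
\[
p_i=\frac{n+2i}{n-1}\,D .
\]
\end{Definition}

We have $D<p_i\le4D$ and $\sum_ip_i=2nD$. Hence $D_\ell=3n_\ell D_{\ell-1}$, and the unit aircraft occupy a fraction $3^{-\ell}$ of $Q_\ell$. The gaps widen from left to right, so a delayed aircraft does not fit into any earlier gap of its pattern. The further forward that gap lies, the more the aircraft overlaps the neighbouring copies.

To measure this overlap we put a price on runway time. In every copy of $Q_0$, let $\varphi(t)=\min\{\gamma,m\}$ on the $m$th slot from the right, $m=1,\dots,D_0$. Let $\varphi(t)=0$ elsewhere. The price of an interval $J$ is $\Phi(J)=\int_J\varphi$. An \emph{end piece} of a pattern is an initial or a final subinterval of it.

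\begin{lemma}\label{ends}
An end piece of $Q_\ell$ of length $t$ has price at least $t$ if $t<2\gamma$, and at least $3^{-\ell}\gamma t/4$ if $t\ge2\gamma$.
\end{lemma}

\begin{proof}
Every pattern begins and ends with a copy of $Q_0$. On this copy $\varphi\ge1$, and its length is at least $2\gamma$. This proves the first claim.

In $Q_0$ we have $\varphi=\gamma$ except on fewer than $\gamma$ slots. So a subinterval of length $t\ge2\gamma$ has price at least $\gamma t/2$. This proves the second claim for $\ell=0$. It also shows that the whole of $Q_\ell$ has price at least $3^{-\ell}\gamma D_\ell/2$.

Let $\ell\ge1$ and $D=D_{\ell-1}$. If $t\le D$, the piece is an end piece of $Q_{\ell-1}$ and we use induction. Otherwise it consists of $m\ge1$ whole copies of $Q_{\ell-1}$, parts of at most $m$ gaps, and at most one incomplete copy. Thus $t\le5mD+D\le6mD$, and the price is at least $m\,3^{1-\ell}\gamma D/2\ge3^{-\ell}\gamma t/4$.
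\end{proof}

The next lemma says that no aircraft would leave its slot if it had to pay for the runway time it occupies.

\begin{lemma}\label{price}
Let an aircraft of $Q_\lambda$ have slot $[x,x+p)$, target $T$ and rate $h$. For every $y\ge T$,
\begin{equation}\label{eq}
h(y-T)+\Phi([y,y+p))\ \ge\ h(x-T)+\Phi([x,x+p)) .
\end{equation}
\end{lemma}

\begin{proof}
For a unit aircraft we have $x=T$. The left-hand side is continuous and piecewise linear in $y$, with slope $1+\varphi(y+1)-\varphi(y)\ge0$. So~\eqref{eq} holds.

Now take the aircraft in the gap $G_i$ of a copy of $Q_\ell$, with the notation of Definition~\ref{pattern}. Its slot has price $0$, so~\eqref{eq} is clear for $y\ge x$. Let $\delta=x-y>0$, $J=[y,y+p_i)$ and $\beta=3^{1-\ell}\gamma/4$. Then $w_\ell=\beta/(6n)$, and we must show that $\Phi(J)\ge w_\ell\delta$.

The interval $J$ lies in this copy of $Q_\ell$ and meets no gap after $G_i$. As $p_i>D$, it meets at least one of $G_1,\dots,G_i$. If it meets two, it contains a whole copy of $Q_{\ell-1}$ between them. Three cases remain.

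\medskip\noindent\textbf{Case 1: $J$ contains some $C_j$.}
By Lemma~\ref{ends}, $\Phi(J)\ge\beta D$. Since $\delta\le D_\ell=3nD$, this is at least $w_\ell\delta$.

\medskip\noindent\textbf{Case 2: $G_i$ is the only one of these gaps that $J$ meets.}
Then $J$ contains an end piece of $C_i$ of length $\delta$. By Lemma~\ref{ends} and~\eqref{rates}, $\Phi(J)\ge\min\{1,\beta\}\delta\ge w_\ell\delta$.

\medskip\noindent\textbf{Case 3: the only such gap is $G_j$ with $j<i$.}
Then $J\subseteq C_j\cup G_j\cup C_{j+1}$. Its intersections with $C_j$ and $C_{j+1}$ are end pieces, possibly empty, of total length at least
\[p_i-p_j=\frac{2D(i-j)}{n-1}.\]
The longer piece has length at least $D(i-j)/n\ge D_0/n\ge2\gamma$. By Lemma~\ref{ends}, $\Phi(J)\ge\beta D(i-j)/n$.

On the other hand, consecutive gaps begin at most $5D$ apart, and $y$ is at most $D$ before the beginning of $G_j$. So $\delta\le5D(i-j)+D\le6D(i-j)$. Hence $\Phi(J)\ge\beta\delta/(6n)=w_\ell\delta$.
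\end{proof}

\begin{lemma}\label{cantor}
The instance consisting of $R$ copies of every aircraft of $Q_\lambda$ satisfies $0<Z(R)<\infty$ and
\[
1-\frac{Z(R+k)}{Z(R)}\le\frac{96k}{R\lambda}\qquad\text{for all }k\ge1 .
\]
\end{lemma}

\begin{proof}
Let $W$ be the penalty of $Q_\lambda$ and $F=\int\varphi$ its total price. Using $Q_\lambda$ on each runway gives $Z(R)\le RW$.

Take any feasible schedule on $R+k$ runways, $k\ge0$, and sum~\eqref{eq} over all aircraft. Each point in time is occupied at most $R+k$ times, so the prices on the left sum to at most $(R+k)F$. The slots tile the pattern, so the prices on the right sum to $RF$. Hence
\begin{equation}\label{dual}
Z(R+k)\ge RW-kF,\qquad Z(R)=RW .
\end{equation}

It remains to compare $W$ with $F$. In a copy of $Q_\ell$, the aircraft in $G_i$ is late by at least $iD_{\ell-1}$. The aircraft of level $\ell$ in this copy therefore have penalty at least
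\[
w_\ell\,\frac{n_\ell(n_\ell-1)}2\,D_{\ell-1}\ \ge\ \frac{w_\ell n_\ell D_\ell}{12}\ =\ \frac{3^{-\ell}\gamma D_\ell}{96}.
\]
The copies of $Q_\ell$ in $Q_\lambda$ have total length $3^{\ell-\lambda}D_\lambda$. So each of the $\lambda$ levels contributes at least $3^{-\lambda}\gamma D_\lambda/96$ to $W$. Since $\varphi\le\gamma$ and $\varphi$ vanishes outside the unit slots, $F\le3^{-\lambda}\gamma D_\lambda$. Thus $W\ge\lambda F/96$, and~\eqref{dual} gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tight}]
The lower bound on $V=V_{\mathcal F}(R,k)$ is Theorem~\ref{guarantee}, applied to an optimal schedule. Since $V\le1$, it remains to show that $V=O(k/(R\Lambda))$.

For $n=1$ and $h_1=1$, all separations and rates in Lemma~\ref{stair} equal $1$. This instance belongs to every family, so we always have
\begin{equation}\label{base}
V\le k/R .
\end{equation}

\noindent\textbf{Case 1: the general family.}
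In Lemma~\ref{stair}, the choice $n=\lfloor\rho\rfloor$ and $h_i=1$ gives $\sigma=1+\frac12+\dots+\frac1n=\Omega(\log2\rho)$. The choice $n=\lfloor\min\{\rho,\log2\omega\}\rfloor$ and $h_i=2^{n-i}$ has all rates in $[1,\omega]$ and gives $\sigma\ge n/2$. As $\Lambda\le\log2\rho+\min\{\rho,\log2\omega\}$, one of the two choices has $\sigma=\Omega(\Lambda)$.

\medskip\noindent\textbf{Case 2: the class family.}
For $K=1$ use~\eqref{base}. For $K\ge2$ take $n=K-1$ and $h_i=2^{n-i}$ in Lemma~\ref{stair}, so that $\sigma\ge K/4$.

\medskip\noindent\textbf{Case 3: the leader family.}
All lengths in $Q_\lambda$ lie in $[1,D_\lambda]$. We make two choices of the parameters.

First let $n_\ell=2$ and $\gamma=48$. Then $w_\ell=3^{1-\ell}$ and $D_\lambda=192\cdot6^\lambda$. The instance belongs to $\mathcal L(\rho,\omega)$ if $192\cdot6^\lambda\le\rho$ and $3^{\lambda-1}\le\omega$. Use Lemma~\ref{cantor} with the largest such $\lambda$, or~\eqref{base} if there is none. This gives
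\[V=O\Bigl(\frac{k}{R\min\{\log2\rho,\log2\omega\}}\Bigr).\]

Next let $n_\ell=3^{\lambda+1-\ell}$ and $\gamma=8\cdot3^{\lambda+1}$. Then every rate equals $1$, and
\begin{equation}\label{size}
D_\lambda=16\cdot3^{\,3\lambda+1+\lambda(\lambda+1)/2}=2^{O(\lambda^2)} .
\end{equation}
The largest $\lambda$ with $D_\lambda\le\rho$, or~\eqref{base} if there is none, gives $V=O(k/(R\sqrt{\log2\rho}))$.

Since $\Lambda\le\sqrt{\log2\rho}+\min\{\log2\rho,\log2\omega\}$, the smaller of the two bounds is $O(k/(R\Lambda))$. Separations of the form $S_{i,j}=p_i$ always satisfy the triangle inequality, so all the instances used meet the restrictions in the theorem.
\end{proof}

\section{Algorithm Run-Time Complexity}
\begin{lemma}
The schedule of Theorem~\ref{guarantee} can be computed from the given schedule in $O(N^2)$ operations, where rounding a number or its logarithm down counts as one operation.
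\end{lemma}

\begin{proof}
The convoys and regular sets are formed by sorting. Together they contain at most $N$ jobs. Algorithm~\ref{relief} keeps the accepted intervals, or the non-empty bins, in a sorted list. One scan of this list finds a position for the next job or shows that there is none, in $O(N)$ operations. Finally, the at most $N$ non-empty reliefs are sorted by value.
\end{proof}

\section{Results}
Table~\ref{summary} lists the conclusions of Theorem~\ref{tight} for equal rates ($\omega=1$) and for arbitrary rates ($\omega=\infty$). For separations determined by the leader, the formula for $\Lambda$ also locates the transition between the two columns. Unequal rates do not change the order of the guarantee while $\log\omega=O(\sqrt{\log2\rho})$, and they have their full effect once $\log\omega=\Omega(\log2\rho)$.

\begin{table}[ht]
\centering
\caption{Worst-case fraction of the optimal penalty saved by adding one runway to $R$ runways, when separations differ by a factor of at most $\rho$.}
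\label{summary}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
\textbf{Separation depends on}&\textbf{Equal rates}&\textbf{Arbitrary rates}\\\hline
the leading aircraft&$\Theta\bigl(1/(R\sqrt{\log2\rho})\bigr)$&$\Theta\bigl(1/(R\log2\rho)\bigr)$\\\hline
both aircraft&$\Theta\bigl(1/(R\log2\rho)\bigr)$&$\Theta\bigl(1/(R\rho)\bigr)$\\\hline
\end{tabular}
\end{table}

The savings of $74$ to $100$ percent in the small benchmark instances of~\cite{akl} are therefore a property of those instances. Even halving can fail with five aircraft. For $R=1$, $n=4$ and unit rates, Lemma~\ref{stair} gives an instance with separations between $1$ and $4$ in which a second runway saves at most $12/25$ of the penalty.

With equal rates there is also a guarantee that needs no bound on the separations.

\begin{corollary}
Among instances with at most $N\ge2$ aircraft and equal rates, the guaranteed saving of a second runway is $\Theta(1/\log N)$. If separations depend only on the leader, it is $\Theta(1/\sqrt{\log N})$. The latter also holds for the total waiting time of $N$ non-preemptive jobs with release dates, on two identical machines against one.
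\end{corollary}

\begin{proof}
In Case 3 of Lemma~\ref{split} we may take $n=N$, which gives $O(\log N)$ reliefs. Lemma~\ref{stair} with $n=N-1$ and unit rates matches the resulting guarantee.

In Case 2 of Lemma~\ref{split}, let $d^*$ be the largest deviation in $A$ and discard the jobs with $d_j<d^*/N$. At least half of the penalty remains. Use the second partition with $q=\lceil\sqrt{\log 12N}\,\rceil$. Its first two parts give $O(q)$ sets. In its third part, the jobs with $p_j\le d^*/(12N)$ form a single set of type (c). The other jobs of that part have lengths between $d^*/(12N)$ and $d^*$, so they form $O(q)$ groups. As in Theorem~\ref{guarantee}, the best relief saves a fraction $\Omega(1/q)$.

Conversely, the unit-rate pattern $Q_\lambda$ has at most $D_\lambda$ aircraft. Lemma~\ref{cantor} and~\eqref{size} give the matching bound, with the two-aircraft instance of~\eqref{base} covering small $N$. For unit rates, $E_i=T_i$ and $L_i=\infty$, the penalty is the total waiting time with release dates $T_i$.
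\end{proof}

\section{Conclusion}
We have determined, up to absolute constants, the fraction of the optimal landing penalty that additional independent runways are certain to remove. It is proportional to the relative increase in the number of runways, divided by a number $\Lambda$ that measures how varied the traffic is, until it reaches a constant. The constants in our proofs are not optimized, and the resulting numerical guarantees are far below the savings seen in the benchmarks. Three questions remain open: the exact worst case for a given wake separation table, the rate at which the remaining penalty decays when $k$ is much larger than $R\Lambda$, and the effect of positive separations between runways.

\end{document}
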